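# Parameter-free Federated Learning at the Optimal Heterogeneity-aware Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose FedProxSQ, a parameter-free Federated Learning (FL) algorithm for general convex losses. Let $\zeta$ measure data heterogeneity, $G$ be a Lipschitz constant, and $D_0$ be the initial distance to a minimizer. The recent FedProxLoD and FedProxWLoD reach error $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0/\sqrt T)$ in $T$ rounds, assuming interpolation and exact local solutions. FedProxSQ reaches $\mathcal O(\zeta D_0/T)$ with no logarithmic factor, and it needs neither interpolation, differentiability nor Lipschitz continuity. For Lipschitz losses and $K$ local subgradient steps, its rate is $\mathcal O(\zeta D_0/T+GD_0/\sqrt{KT})$. Both terms match lower bounds for span-restricted methods that know the problem constants. The algorithm is given none of $\zeta$, $G$, $D_0$, the horizon or the target accuracy. Its arbitrary initial proximal weight enters only through an additive remainder that decays faster than exponentially in $T$. The main tool is a single proximal query that advances a whole grid of proximal weights on average.

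## 1 Introduction

In FL, clients train a common model by exchanging messages with a server. Communication is usually the scarce resource, and every trial run spent on tuning consumes it. We therefore ask whether an untuned algorithm can be as communication-efficient as the best tuned one.

On a single machine, step sizes can be chosen automatically by bisection (Carmon & Hinder, 2022), DoG (Ivgi et al., 2023) or DoWG (Khaled et al., 2023). For Lipschitz convex losses, these methods attain $GD_0/\sqrt T$ up to logarithmic or doubly logarithmic factors. Parameter-free smoothing (Lan, 2015) and gradient sliding (Wu et al., 2026) are available for structured problems. None of these guarantees is stated in terms of client heterogeneity.

In FL, FedMLS (Palenzuela et al., 2025), which builds on Thekumparampil et al. (2020), achieves a $1/T$ rate for nonsmooth losses with parameters chosen from the problem constants. AdaFed (Wang et al., 2026) needs no such constants, but its nonsmooth rate is $\widetilde{\mathcal O}(1/\sqrt T)$. The line-search methods of Jiang et al. (2024) adapt to second-order similarity, which we do not assume. The closest work is *FedProx-based Heterogeneity-aware Parameter-free Federated Learning*, cited below as [LoD]. Its rate improves as $\zeta$ decreases, but it remains far from the $\Omega(\zeta D_0/T)$ lower bound indicated by Arjevani & Shamir (2015).

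**Table 1:** Error after $T$ rounds for nonsmooth convex losses. Our rows omit the remainder in Theorem 2.

| Algorithm | Parameter-free | Needs interpolation | Needs Lipschitz losses | Rate |
|---|---|---|---|---|
| DoG, DoWG | ✓ | – | ✓ | $\widetilde{\mathcal O}(GD_0/\sqrt T)$ |
| AdaFed | ✓ | – | ✓ | $\widetilde{\mathcal O}(1/\sqrt T)$ |
| FedMLS | – | – | ✓ | $\mathcal O(\sqrt nGD_0/T)$ |
| ADMM with weight $\zeta/D_0$ | – | – | – | $\mathcal O(\zeta D_0/T)$ |
| FedProxLoD, FedProxWLoD | ✓ | ✓ | ✓ | $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0/\sqrt T)$ |
| **FedProxSQ**, exact local solutions | ✓ | – | – | $\mathcal O(\zeta D_0/T)$ |
| **FedProxSQ**, $K$ local steps | ✓ | – | ✓ | $\mathcal O(\zeta D_0/T+GD_0/\sqrt{KT})$ |

We close this gap with FedProxSQ, short for FedProx with Shared Queries. Our contributions are the following.

**One query for all proximal weights (in Section 4).** The server keeps a state for each weight on a geometric grid and combines these states into one proximal problem per client. The answer advances the states on average, however far apart their weights are (Lemma 3). This avoids multiplying the round count by the length of a search.

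**The optimal rate without tuning (in Sections 4 and 5).** With exact local solutions, error $\epsilon$ is reached in $\mathcal O(\zeta D_0/\epsilon+(\log_2\log_2(4\rho))^2)$ rounds, where $\rho$ is the factor by which the initial weight is wrong. The bound in [LoD] is $\widetilde{\mathcal O}(\zeta GD_0^2/\epsilon^2)$. To our knowledge, the rate $\zeta D_0/T$ was previously available only with tuning.

**Finitely many local steps (in Section 4).** The guarantee includes the error of an explicit local solver. For deterministic subgradients, this supplies the kind of analysis that [LoD] leaves to future work.

## 2 Setups

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathcal X\subset\mathbb R^m$, where client $i$ holds $f_i$. Coordinates are translated so that the initial point is $x^{(0)}=0$.

**Assumption 1** (Convexity). *Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and $\mathcal X$ is nonempty, closed and convex.*

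**Assumption 2** (Mean-square heterogeneity). *At each $x\in\mathcal X$ there are $v_i\in\partial f_i(x)$, with mean $\bar v$, such that $\frac1n\sum_i\|v_i-\bar v\|^2\le\zeta^2$.*

**Assumption 3** (Bounded subgradients, used only when $K<\infty$). *Every subgradient of every $f_i$ at a point of $\mathcal X$ has norm at most $G$.*

In one **round**, the server exchanges a constant number of vectors and scalars with each client. The client either works on one proximal problem or evaluates its loss at two points. It treats the proximal problem with $K$ subgradient steps, or solves it exactly. We denote the exact case by $K=\infty$ and then read $G/\sqrt K$ as zero.

**Remark 1.** The pairwise condition $\|\nabla f_i-\nabla f_j\|\le\zeta$ of [LoD] implies Assumption 2. Every problem covered there is therefore covered here with the same $\zeta$.

**Remark 2** (Notation). For tuples $X=(x_i)$ and $Y=(y_i)$ in $(\mathbb R^m)^n$, we use the inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. We write
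$$\bar X=\tfrac1n\textstyle\sum_ix_i,\qquad X^\perp=(x_i-\bar X)_i,\qquad F(X)=\tfrac1n\sum_if_i(x_i).$$

## 3 Preliminaries

Section 3.1 recalls the result we improve. Section 3.2 describes what the server learns from a round.

### 3.1 FedProx and its parameter-free variants

In FedProx (Li et al., 2020), client $i$ minimizes $f_i(x)+\frac\mu2\|x-c\|^2$ over $\mathcal X$, where $c$ is the server model, and the server averages the results. We call $\eta=1/\mu$ the proximal step. The algorithms of [LoD] choose $\mu$ from observed distances and loss differences.

**Theorem 1** ([LoD], Theorem 2). *Let the $f_i$ be convex, twice differentiable and $G$-Lipschitz, with $\|\nabla f_i-\nabla f_j\|\le\zeta$ and a common minimizer $x^*$ in the closed convex set $\mathcal X$. With exact local solutions, sufficiently small initialization constants and $T$ above a logarithmic threshold, FedProxLoD and FedProxWLoD have error $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0/\sqrt T)$.*

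The common minimizer enters their proof through their Lemma 3. We use Theorem 1 only for comparison.

If $\zeta$ and $D_0$ are known, a faster rate follows from standard tools. The ergodic bound for ADMM (He & Yuan, 2012), combined with (1) below, gives error $\mathcal O((\mu D_0^2+\zeta^2/\mu)/T)$. Our task is to match the choice $\mu=\zeta/D_0$ without knowing either quantity.

### 3.2 Certificates from a proximal round

Following the idea of [LoD], we measure heterogeneity by a loss difference, here $\Delta(X)=f(\bar X)-F(X)$ for $X\in\mathcal X^n$. Take the subgradients of Assumption 2 at $\bar X$. Convexity and Cauchy–Schwarz give
$$\Delta(X)\le\tfrac1n\textstyle\sum_i\langle v_i-\bar v,\bar X-x_i\rangle\le\zeta\|X^\perp\|.\tag{1}$$
To **evaluate** $X$, the server spends one round collecting $f_i(x_i)$ and $f_i(\bar X)$. It then knows $\Delta(X)$ and $f(\bar X)$.

A **certificate** is a triple $C=(X,g,d)\in\mathcal X^n\times\mathbb R^m\times\mathbb R$ such that
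$$f(u)\ge F(X)+d+\langle g,u\rangle\qquad\text{for all }u\in\mathcal X.$$
Since $F$ is convex, convex combinations of certificates are certificates. Every certificate satisfies
$$f(\bar X)-f(u)\le\Delta(X)-d+\|g\|\|u\|\qquad(u\in\mathcal X).\tag{2}$$

**Lemma 1** (Local answer). *Given a center $c$ and a step $\eta>0$, client $i$ can compute, without knowing $G$, a point $x_i\in\mathcal X$, a vector $g_i$ and a number $\sigma_i^2\in[0,8G^2/K]$ such that, for all $u\in\mathcal X$,*
$$f_i(u)\ge f_i(x_i)+\frac{\|x_i-c\|^2}{2\eta}+\frac\eta2\|g_i\|^2+\langle g_i,u-c\rangle-\eta\sigma_i^2.\tag{3}$$

Let $p\in\mathbb R^m$, and let $H=(h_i)$ satisfy $\bar H=0$. The round $\mathrm{Query}(\eta,p,H)$ sends client $i$ the step $\eta$ and the center $\eta(p-h_i)$. Thus $\eta p$ is the server model, and the $h_i$ are control variates, as in ADMM and SCAFFOLD (Karimireddy et al., 2020). From the answers, the server forms $X=(x_i)$ and
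$$g=\tfrac1n\textstyle\sum_ig_i,\qquad\sigma^2=\tfrac1n\sum_i\sigma_i^2,\qquad E=X^\perp/\eta,\qquad Q=\|g\|^2+\|E\|^2,$$
$$d=\eta\big(\langle H,E\rangle-\langle g,p\rangle+Q/2-\sigma^2\big).\tag{4}$$

**Lemma 2.** *The triple $(X,g,d)$ returned by a query is a certificate.*

## 4 Proposed Algorithm

**Main idea.** Fix any $\mu_0>0$, and consider the $M=2J+1$ steps
$$\eta_j=2^j/\mu_0,\qquad -J\le j\le J.$$
Let $z>0$ be a guess for the heterogeneity and $B\ge1$ a budget, and put $\gamma=z^2/B$. Index $j$ is responsible for minimizers at distance about $z\eta_j$. Define
$$\mathcal W=\{(p,H):\|p\|\le z,\ \|H\|\le z,\ \bar H=0\},$$
with $\|(p,H)\|^2=\|p\|^2+\|H\|^2$. For a certificate $C=(X,g,d)$ and a state $w=(p,H)$, let
$$\ell_j(C;w)=\gamma+\langle g,p\rangle+\frac{d-\langle H,X^\perp\rangle}{\eta_j}.$$
This function is affine in $C$ and affine in $w$. It is nonnegative on all of $\mathcal W$ exactly when
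$$z\|X^\perp\|-d+z\eta_j\|g\|\le\gamma\eta_j.\tag{5}$$
If $z\ge\zeta$, then (1), (2) and (5) give error at most $zD/B$ against every point within distance $D=z\eta_j$.

For a single index, a certificate satisfying (5) can be found in $\mathcal O(B)$ rounds: query at the current state, move the state to decrease $\ell_j$, and finally average the certificates. Treating the indices separately would repeat this cost for every index tried.

We instead let the indices share each query. Given states $w_j=(p_j,H_j)\in\mathcal W$ and a probability vector $\omega$, let $\eta>0$ solve
$$\sum_j\omega_j\alpha_j=\frac12,\qquad\text{where }\alpha_j=\frac{\eta_j}{\eta+\eta_j}.\tag{6}$$
The sum decreases continuously from $1$ to $0$, so the root is unique. Set
$$p=2\sum_j\omega_j\alpha_jp_j,\qquad H=2\sum_j\omega_j(1-\alpha_j)H_j.\tag{7}$$
The model thus comes mostly from the large steps, and the control variates mostly from the small ones.

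**Lemma 3** (Shared query). *Let $C$ be returned by $\mathrm{Query}(\eta,p,H)$ with (6) and (7), and suppose $\sigma^2\le\gamma/2$. Then the numbers*
$$\xi_j=\frac{\alpha_j\max\{\ell_j(C;w_j),0\}}{\gamma+Q}\tag{8}$$
*satisfy $\sum_j\omega_j\xi_j\ge1/4$ and $0\le\xi_j\le2\sqrt B$.*

We will see that $\xi_j^2$ measures the progress of index $j$. Lemma 3 holds for every $\omega$, so the server can favor the indices that lag behind.

Several ingredients have precedents. Reading proximal answers as primal-dual half-spaces is the idea of projective splitting (Eckstein & Svaiter, 2009), and our state update is a relaxation step (Motzkin & Schoenberg, 1954). MetaGrad (van Erven & Koolen, 2016) shares one gradient among many learning rates through a tilted average. Exponential weights that drop satisfied constraints come from covering algorithms (Young, 2001). Our initialization follows the bisection idea of Carmon & Hinder (2022), and doubling an estimate of the dual size appears in Lan (2015). The new ingredient is the two-sided mixture (6)–(7) and its guarantee in Lemma 3.

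**Algorithm construction.** We use the following rule twice. Given numbers $a_{-J},\dots,a_J$, their **balanced mixture** is the probability vector $\theta$ defined by the first applicable case:

1. If $a_J\le0$, put all mass on $J$.
2. If $a_{-J}>0$, put all mass on $-J$.
3. Otherwise, find by bisection an index $j$ with $a_j\le0<a_{j+1}$. Choose $\theta$ on $\{j,j+1\}$ so that $\sum_k\theta_ka_k=0$.

The rule needs no monotonicity and reads at most $3+\log_2M$ of the numbers.

---

**Algorithm 1** $\mathrm{Stage}(z,B)$

1. Set $\gamma=z^2/B$. Set $w_j=0$ and $q_j=0$ for all $j$.
2. While the active set $A=\{j:q_j<B/2\}$ is nonempty:
   - Take $\omega_j\propto\exp(-2q_j/\sqrt B)$ on $A$, and $\omega_j=0$ elsewhere.
   - Obtain $C=(X,g,d)$ from the query (6)–(7). If $\sigma^2>\gamma/2$, return **failure**.
   - For each $j\in A$, compute $\xi_j$ by (8), and set
$$\tau_j=\frac{4\gamma\alpha_j\xi_j}{\gamma+Q},\qquad w_j\leftarrow\Pi_{\mathcal W}\big(w_j-\tau_j(g,-X^\perp/\eta_j)\big),\qquad q_j\leftarrow q_j+\xi_j^2.$$
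3. For each $j$, let $C_j=(X_j,g_j,d_j)$ be the $\tau_j$-weighted average of the certificates received while $j$ was active.
4. Let $\theta$ be the balanced mixture of $a_j=z\|X_j^\perp\|-d_j$. Evaluate $X=\sum_j\theta_jX_j$.
5. Return **success** if $\Delta(X)\le z\|X^\perp\|$, and **failure** otherwise.

---

**Algorithm 2** $\mathrm{Run}(N,L)$, for $N=2^S$ and integers $S,L\ge0$

1. Set $J=L+S+1$.
2. To probe index $j$, obtain $(X_j,g_j,d_j)$ from $\mathrm{Query}(\eta_j,0,0)$, evaluate $X_j$, and set $a_j=\Delta(X_j)-d_j$. Compute the balanced mixture $\theta$ of these numbers, probing only the indices that the rule reads.
3. Set $z_0=\sum_j\theta_j\|g_j\|$. If $z_0=0$, go to line 5.
4. For $s=0,\dots,S$, call $\mathrm{Stage}(z_s,2^s)$. Set $z_{s+1}=z_s$ after a success and $z_{s+1}=2z_s$ after a failure.
5. Among the means $\bar X$ of all evaluated tuples, output the one $\hat x$ with the smallest loss.

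---

**FedProxSQ** calls $\mathrm{Run}(N,\lceil2^{\sqrt N}\rceil)$ for $N=1,2,4,\dots$, each time from $x^{(0)}$. Let $x^{(T)}_{\rm best}$ be the best output obtained within $T$ rounds, counting all query and evaluation rounds.

**Convergence analysis.** The next lemma summarizes a stage.

**Lemma 4.** *$\mathrm{Stage}(z,B)$ has the following properties.*

*(a) It uses at most $16B+16\sqrt B\ln M+2$ rounds.*

*(b) It succeeds whenever $z\ge\max\{\zeta,4G\sqrt{B/K}\}$.*

*(c) If it succeeds, its evaluated tuple $X$ satisfies $f(\bar X)-f(u)\le2zD/B$ for all $D\in[z\eta_{-J},z\eta_J]$ and all $u\in\mathcal X$ with $\|u\|\le D$.*

The grid size affects only the lower-order term in (a). This yields our main result, whose proof and explicit constants are in Appendix A.

**Theorem 2** (Convergence rate of FedProxSQ). *Suppose that Assumptions 1 and 2 hold, together with Assumption 3 if $K<\infty$. Let $x^*$ minimize $f$ over $\mathcal X$, and let $D_0=\|x^{(0)}-x^*\|$. For every $\mu_0>0$ and every $T\ge150$,*
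$$f(x^{(T)}_{\rm best})-f(x^*)\le\mathcal O\!\left(\frac{\zeta D_0}{T}+\frac{GD_0}{\sqrt{KT}}+\frac{2^{-2^{\sqrt T/25}}}{T}\Big(\mu_0D_0^2+\frac{\zeta^2+TG^2/K}{\mu_0}\Big)\right),$$
*where $\mathcal O$ hides a universal constant.*

*In particular, let $K=\infty$ and $\zeta,D_0>0$, and put $\rho=\max\{\mu_0D_0/\zeta,\ \zeta/(\mu_0D_0)\}$. For every $\epsilon>0$, the error is at most $\epsilon$ after*
$$\mathcal O\!\left(\frac{\zeta D_0}{\epsilon}+\big(\log_2\log_2(4\rho)\big)^2\right)\quad\text{rounds.}$$

In the setting of Theorem 1 one may take $\zeta\le2G$. Our leading term is then smaller than that theorem's bound by a factor of order $\sqrt{GT/\zeta}$, in addition to the removed logarithm.

Warm starts give a faster rate under quadratic growth, with the growth constant also unknown.

**Corollary 1.** *Let $K=\infty$. Suppose in addition that $f(x)-f(x^*)\ge\frac\nu2\operatorname{dist}(x,\arg\min_{\mathcal X}f)^2$ on $\mathcal X$ for some $\nu>0$. If each run starts from the preceding output, then*
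$$\limsup_{T\to\infty}T^2\big(f(x^{(T)}_{\rm best})-f(x^*)\big)\le\mathcal O(\zeta^2/\nu).$$

**Implementation techniques.** The averages $C_j$ can be kept as running sums, so the server stores $\mathcal O(Mnm)$ numbers. It needs no training data. Client work and message sizes do not depend on $M$.

The choice $L=\lceil2^{\sqrt N}\rceil$ makes the server's work superpolynomial in $T$. Taking $L=N$ keeps only $\mathcal O(T)$ states. The same proof then gives Theorem 2 with remainder factor $2^{-T/600}$ in place of $2^{-2^{\sqrt T/25}}$, and round complexity $\mathcal O(\zeta D_0/\epsilon+\log(4\rho))$.

## 5 Lower Bounds

Let $\mathcal X=\mathbb R^m$. Call a method *span-restricted* if every vector that a party sends, passes to a local oracle or outputs is a linear combination of vectors it has received or obtained from its own oracle. FedProxSQ is such a method.

The next statement adapts constructions of Arjevani & Shamir (2015) and Nesterov (2004). We include it to confirm optimality in our setting and claim no novelty for it.

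**Proposition 1.** *Let $n$ be even, $T\ge1$ and $\zeta,G,D_0>0$.*

*(a) There are smooth $(\zeta/2)$-Lipschitz losses satisfying the assumptions of Theorem 1 on which every span-restricted method has error at least $\zeta D_0/(7(T+1))$ after $T$ rounds. This holds with any number of local gradient and proximal calls.*

*(b) There are identical $G$-Lipschitz convex losses, with a subgradient oracle, on which every span-restricted method making $K$ subgradient calls per client per round has error at least $GD_0/\sqrt{KT+1}$.*

*In both cases a minimizer lies at distance $D_0$ from the origin.*

Thus, for $\zeta\le2G$, neither leading term of Theorem 2 can be improved within this class, even with tuning.

## 6 Conclusion

FedProxSQ matches the tuned heterogeneity-aware rate for general convex FL up to a universal constant and a rapidly vanishing remainder. It does so without interpolation and with finitely many local steps. The reason is Lemma 3, which lets one proximal round serve all candidate weights.

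## A Convergence Analysis for the Proposed Algorithm

**Proof sketch.** Lemma 3 and exponential weights show that every index becomes inactive quickly. An inactive index holds a certificate satisfying (5), and the balanced mixture merges these certificates into one. Lemma 5 shows that the initial guess $z_0$ is not too large and already certifies an error of about $z_0D$. The last successful stage then gives the rate. Lemma 1 is proved in Appendix B.

### A.1 Proofs for one stage

*Proof of Lemma 2.* For $c=\eta(p-h_i)$, the right side of (3) equals
$$f_i(x_i)+\frac{\|x_i-\eta p\|^2}{2\eta}+\langle h_i,x_i-\eta p\rangle+\frac\eta2\|g_i+h_i\|^2+\langle g_i,u-\eta p\rangle-\eta\sigma_i^2.$$
Average over $i$ and use $\bar H=0$. The second term averages to at least $\frac\eta2\|E\|^2$, the third to exactly $\eta\langle H,E\rangle$, and the fourth to at least $\frac\eta2\|g\|^2$. By (4), the total is at least $F(X)+d+\langle g,u\rangle$. ∎

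*Proof of Lemma 3.* Since $\alpha_j/\eta_j=(1-\alpha_j)/\eta$,
$$\alpha_j\ell_j(C;w_j)=\alpha_j\big[\gamma+\langle g,p_j\rangle\big]+(1-\alpha_j)\big[d/\eta-\langle H_j,E\rangle\big].\tag{9}$$
Using (6), (7) and then (4),
$$\sum_j\omega_j\alpha_j\ell_j(C;w_j)=\frac12\Big(\gamma+\langle g,p\rangle+\frac d\eta-\langle H,E\rangle\Big)=\frac12\Big(\gamma+\frac Q2-\sigma^2\Big)\ge\frac{\gamma+Q}4.$$
This proves the first claim.

Both sums in (7) are convex combinations, so $(p,H)\in\mathcal W$. The first bracket in (9) is at most $\gamma+z\sqrt Q$. The second equals $\langle H-H_j,E\rangle-\langle g,p\rangle+Q/2-\sigma^2$, so it is at most $3z\sqrt Q+Q/2$. Moreover,
$$z\sqrt Q=\sqrt{B\gamma Q}\le\tfrac12\sqrt B(\gamma+Q).$$
As $B\ge1$, both brackets are at most $2\sqrt B(\gamma+Q)$. Hence $\xi_j\le2\sqrt B$. ∎

*Proof of Lemma 4.* **(a)** Put $\kappa=2/\sqrt B$ and $\Phi=\sum_{j\in A}e^{-\kappa q_j}$. Initially $\Phi=M$. In a round that does not return failure, Lemma 3 gives $\kappa\xi_j\le4$, so
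$$1-e^{-\kappa\xi_j^2}\ge\frac{\kappa\xi_j^2}{1+\kappa\xi_j^2}\ge\frac{\kappa\xi_j^2}{1+4\xi_j}.$$
The function $\xi^2/(1+4\xi)$ is convex and increasing on $[0,\infty)$, and it equals $1/32$ at $\xi=1/4$. Jensen's inequality and Lemma 3 give
$$\sum_j\omega_j\big(1-e^{-\kappa\xi_j^2}\big)\ge\frac\kappa{32}=\frac1{16\sqrt B}.$$
Removing indices only decreases $\Phi$. After $t$ such rounds, therefore, $\Phi\le Me^{-t/(16\sqrt B)}$.

If an index is still active, then $\Phi>e^{-\kappa B/2}=e^{-\sqrt B}$, which forces $t<16B+16\sqrt B\ln M$. Adding the last query and the evaluation proves (a).

**(b)** Lemma 1 gives $\sigma^2\le8G^2/K\le\gamma/2$ in every round. The final test passes by (1).

**(c)** We first show that every $C_j$ satisfies (5). Consider a round in which $j$ is active. The gradient of $\ell_j(C;\cdot)$ is $\nabla_j=(g,-X^\perp/\eta_j)$, and
$$\alpha_j^2\|\nabla_j\|^2=\alpha_j^2\|g\|^2+(1-\alpha_j)^2\|E\|^2\le Q.$$
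The definitions of $\tau_j$ and $\xi_j$ give
$$\tau_j\ell_j(C;w_j)=4\gamma\xi_j^2,\qquad\tau_j^2\|\nabla_j\|^2\le\frac{16\gamma^2Q\,\xi_j^2}{(\gamma+Q)^2}\le4\gamma\xi_j^2.$$
Projection is nonexpansive. Hence, for any $w\in\mathcal W$, the new state $w_j^+$ satisfies
$$\begin{aligned}\|w_j^+-w\|^2&\le\|w_j-w\|^2-2\tau_j\big(\ell_j(C;w_j)-\ell_j(C;w)\big)+\tau_j^2\|\nabla_j\|^2\\&\le\|w_j-w\|^2+2\tau_j\ell_j(C;w)-4\gamma\xi_j^2.\end{aligned}$$
Sum over the rounds $t$ in which $j$ is active. The initial state is $0$, and the final counter satisfies $q_j\ge B/2$, so
$$2\sum_t\tau_j^{(t)}\ell_j(C^{(t)};w)\ge4\gamma q_j-\|w\|^2\ge2z^2-2z^2=0.$$
Since $q_j>0$, the weights $\tau_j^{(t)}$ have positive sum, and $C_j$ is well defined. As $\ell_j$ is affine in $C$, we get $\ell_j(C_j;w)\ge0$ on $\mathcal W$. This is (5).

Write $b_j=\|g_j\|$, $R_j=z\eta_j$ and $\lambda=z/B$. Then (5) reads
$$a_j+b_jR_j\le\lambda R_j.\tag{10}$$
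Apply (2) to $\sum_j\theta_jC_j$. The success test and the triangle inequality give
$$f(\bar X)-f(u)\le\sum_j\theta_j(a_j+b_jD).$$
We bound the right side in each case of the balanced mixture.

1. Here $a_J\le0$ and $D\le R_J$. So $a_J+b_JD\le\frac D{R_J}(a_J+b_JR_J)\le\lambda D$.
2. Here $a_{-J}>0$ and $D\ge R_{-J}$. The same inequalities hold with $-J$ in place of $J$.
3. For $k\in\{j,j+1\}$, (10) gives $a_k+b_kR_j\le2\lambda R_j$. Averaging and using $\sum_k\theta_ka_k=0$ yields $\sum_k\theta_kb_k\le2\lambda$. The right side is thus at most $2\lambda D$. ∎

### A.2 Proofs for Theorem 2

Fix $\mathrm{Run}(N,L)$ and $u\in\mathcal X$, and put
$$Z_N=\sqrt{\zeta^2+16NG^2/K}.$$
Call a pair of positive numbers $(Z,D)$ *admissible* if $Z\ge Z_N$, $D\ge\|u\|$ and $2^{-L}\le\mu_0D/Z\le2^L$. Since $J=L+S+1$, an admissible pair satisfies
$$\eta_{-J}\le\frac D{2NZ},\qquad\eta_J\ge\frac{2ND}Z.\tag{11}$$

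**Lemma 5** (Initialization). *If $(Z,D)$ is admissible and $f(\hat x)>f(u)$, then*
$$z_0\le2Z\qquad\text{and}\qquad f(\hat x)-f(u)\le z_0D+\frac{ZD}{4N}.$$

*Proof.* For a probed index $k$, write $b_k=\|g_k\|$. By (1), (4) and $\zeta^2+2\sigma^2\le Z^2$,
$$a_k\le\zeta\|X_k^\perp\|-\frac{\|X_k^\perp\|^2}{2\eta_k}-\frac{\eta_k}2b_k^2+\eta_k\sigma^2\le\frac{\eta_k}2(Z^2-b_k^2).\tag{12}$$
The point $\bar X_k$ is a candidate for $\hat x$, so (2) gives
$$0<f(\hat x)-f(u)\le a_k+b_kD.\tag{13}$$
Average (13) under $\theta$. In cases 1 and 3 of the balanced mixture, $\sum_k\theta_ka_k\le0$. In case 2, this sum is at most $\eta_{-J}Z^2/2\le ZD/(4N)$. This proves the error bound.

It remains to bound $z_0$ in the three cases.

1. By (11)–(13), $b_J^2<Z^2+2b_JD/\eta_J\le Z^2+Zb_J$. Hence $z_0=b_J<2Z$.
2. Since $a_{-J}>0$, (12) gives $z_0=b_{-J}<Z$.
3. Put $R=Z\eta_j$. For $k\in\{j,j+1\}$, (12) gives
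$$a_k+b_kR\le\frac{\eta_kZ^2}2+\frac{R^2}{2\eta_k}\le\frac54ZR.$$
Averaging under $\theta$ yields $z_0\le\frac54Z$. ∎

**Theorem 3** (Explicit bound for one run). *Suppose that Assumptions 1 and 2 hold, together with Assumption 3 if $K<\infty$. Then $\mathrm{Run}(N,L)$ uses at most $33N+58\sqrt N\ln M$ rounds, where $M=2L+2\log_2N+3$. For every $u\in\mathcal X$, its output satisfies*
$$f(\hat x)-f(u)\le\frac4N\max\Big\{Z_N\|u\|,\ \ 2^{-L}\mu_0\|u\|^2,\ \ 2^{-L}Z_N^2/\mu_0\Big\}.\tag{14}$$

*Proof.* The probes use at most $6+2\log_2M$ rounds. By Lemma 4(a), the stages use at most
$$\sum_{s=0}^S\big(16\cdot2^s+16\cdot2^{s/2}\ln M+2\big)\le32N+2S-14+55\sqrt N\ln M.$$
Since $2S\le N$ and $2\log_2M\le3\ln M$, the round count follows.

We next show that $f(\hat x)-f(u)\le4ZD/N$ for every admissible pair. We may assume $f(\hat x)>f(u)$. If $z_0\le Z/N$, Lemma 5 proves the claim. So assume $z_0>Z/N$.

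By Lemma 4(b), stage $s$ can fail only if $z_s<Z$. Together with Lemma 5, this gives
$$Z/N<z_s\le2Z\qquad(0\le s\le S+1).\tag{15}$$
Some stage succeeds, because otherwise $z_{S+1}=2Nz_0>2Z$. Let $s$ be the last successful stage. Then $z_{S+1}=2^{S-s}z_s$, so $z_s/2^s\le2Z/N$. By (11) and (15), $z_s\eta_{-J}\le D\le z_s\eta_J$. Lemma 4(c) now gives
$$f(\hat x)-f(u)\le\frac{2z_sD}{2^s}\le\frac{4ZD}N.$$

Finally, we choose the admissible pair. Suppose first that $Z_N$ and $\|u\|$ are not both zero.

- If $\mu_0\|u\|>2^LZ_N$, take $D=\|u\|$ and $Z=2^{-L}\mu_0\|u\|$.
- If $\mu_0\|u\|<2^{-L}Z_N$, take $Z=Z_N$ and $D=2^{-L}Z_N/\mu_0$.
- Otherwise, take $(Z,D)=(Z_N,\|u\|)$.

If both are zero, take $Z=\mu_0D$ and let $D\downarrow0$. In every case we obtain (14). ∎

*Proof of Theorem 2.* With $L=\lceil2^{\sqrt N}\rceil$ we have $\ln M\le2\sqrt N$. Indeed, $M=7$ for $N=1$, and $M\le2^{r+1}+4\log_2r+5\le e^{2r}$ for $r=\sqrt N\ge\sqrt2$. Each run therefore takes at most $150N$ rounds, and all runs up to budget $N$ finish within $300N$ rounds.

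For $T\ge150$, let $N$ be the smallest member of $\{1,2,4,\dots\}$ with $N\ge T/600$. Either $N=1$ or $300N<T$, so this run has finished by round $T$, and $N\le T$. Apply (14) with $u=x^*$, using
$$Z_N\le\zeta+4G\sqrt{N/K},\qquad L\ge2^{\sqrt T/25}.$$
This gives the rate.

For $K=\infty$, the right side of (14) equals $4\zeta D_0/N$ once $2^L\ge\rho$. This holds whenever $\sqrt N\ge\log_2\log_2(4\rho)$, which proves the round complexity. ∎

*Proof of Corollary 1.* Let $\epsilon_k$ be the error of the run with $N=2^k$, and put $e_k=4^k\epsilon_k$. This run starts within distance $\sqrt{2\epsilon_{k-1}/\nu}=2^{-k}\sqrt{8e_{k-1}/\nu}$ of a minimizer. By (14),
$$e_k\le\max\Big\{\sqrt{128\zeta^2e_{k-1}/\nu},\ \ o(1)\,e_{k-1},\ \ o(1)\Big\}.$$
For large $k$, the right side is at most $e_{k-1}/2+64\zeta^2/\nu+o(1)$. Hence $\limsup_ke_k\le128\zeta^2/\nu$. A run with $N\ge T/600$ has finished by round $T$, and the claim follows. ∎

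## B Implementation of the Local Update

*Proof of Lemma 1.* Let $\phi(u)=f_i(u)+\|u-c\|^2/(2\eta)$.

For $K=\infty$, return $x_i=\arg\min_{\mathcal X}\phi$, $g_i=(c-x_i)/\eta$ and $\sigma_i=0$. Optimality gives $f_i(u)\ge f_i(x_i)+\langle g_i,u-x_i\rangle$ on $\mathcal X$, which is (3).

For finite $K$, we use weighted dual averaging with its standard gap estimate (Nesterov, 2009; Bach, 2015). Put $A_k=k(k+1)/2$, $s_0=0$ and $y_0=\Pi_{\mathcal X}(c)$. For $k=1,\dots,K$, compute
$$v_k\in\partial f_i(y_{k-1}),\qquad s_k=s_{k-1}+\tfrac2{k+1}(v_k-s_{k-1}),\qquad y_k=\Pi_{\mathcal X}(c-\eta s_k).$$
Return
$$x_i=\frac1{A_K}\sum_{k=1}^Kk\,y_{k-1},\qquad g_i=\frac{c-y_K}\eta,\qquad\sigma_i^2=\frac1{2A_K}\sum_{k=1}^KA_k\|s_k-s_{k-1}\|^2.$$
We have $s_k=A_k^{-1}\sum_{l\le k}l\,v_l$, so $\|s_k\|\le G$. Hence $A_k\|s_k-s_{k-1}\|^2\le8G^2$, and $\sigma_i^2\le8G^2/K$.

The function $\chi_k(u)=\langle s_k,u\rangle+\|u-c\|^2/(2\eta)$ is $(1/\eta)$-strongly convex and is minimized over $\mathcal X$ at $y_k$. Applying this fact to $\chi_{k-1}$ gives
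$$\chi_k(y_{k-1})-\chi_k(y_k)\le\langle s_k-s_{k-1},y_{k-1}-y_k\rangle-\frac{\|y_k-y_{k-1}\|^2}{2\eta}\le\frac\eta2\|s_k-s_{k-1}\|^2.$$
Define $\psi_0=0$ and
$$\psi_k(u)=\sum_{l\le k}l\big[f_i(y_{l-1})+\langle v_l,u-y_{l-1}\rangle\big]+\frac{A_k}{2\eta}\|u-c\|^2.$$
Then $\psi_k-A_k\chi_k$ is constant, and $\psi_k(y_{k-1})=\psi_{k-1}(y_{k-1})+k\phi(y_{k-1})$. Therefore
$$\psi_k(y_k)\ge\psi_{k-1}(y_{k-1})+k\phi(y_{k-1})-\tfrac\eta2A_k\|s_k-s_{k-1}\|^2.$$
Summing and using the convexity of $\phi$ yields $\psi_K(y_K)\ge A_K(\phi(x_i)-\eta\sigma_i^2)$. Since $\psi_K\le A_K\phi$, strong convexity gives, for $u\in\mathcal X$,
$$\phi(u)\ge\frac{\psi_K(u)}{A_K}\ge\phi(x_i)-\eta\sigma_i^2+\frac{\|u-y_K\|^2}{2\eta}.$$
Substituting $y_K=c-\eta g_i$ and expanding the square proves (3). ∎

## C Proof of the Lower Bounds

*Proof of Proposition 1.* In this proof, subscripts of $x$ denote coordinates, and $V_k$ is the span of the first $k$ coordinate vectors.

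**(a)** Let $m=T+1$, $\beta=D_0/\sqrt m$ and $\delta=D_0/(14m)$. Put $r_1=x_1-\beta$ and $r_k=x_k-x_{k-1}$ for $2\le k\le m$. Half of the clients hold
$$\frac\zeta3\Big(\delta^2+\sum_{k\text{ odd}}r_k^2\Big)^{1/2},$$
and the others hold the same function with even $k$. These losses are smooth and convex, with gradient norms at most $\sqrt2\zeta/3<\zeta/2$. The point $(\beta,\dots,\beta)$ minimizes all of them and has norm $D_0$.

A loss with the same parity as $k$ is unchanged when all coordinates after the $k$-th change sign. Its gradient and proximal maps therefore preserve $V_k$. Thus a round that starts with all vectors in $V_k$ ends with all vectors in $V_{k+1}$.

After $T$ rounds, the output has $x_m=0$. Hence $\sum_kr_k=-\beta$ and $\|r\|\ge D_0/m$. The error is at least
$$\frac\zeta6\|r\|-\frac{\zeta\delta}3\ge\frac{\zeta D_0}{7m}.$$

**(b)** Let $m=KT+1$ and $f_i(x)=G\max\{x_1,\dots,x_m,-D_0/\sqrt m\}$. The oracle returns the gradient of the first maximizing piece. A call at a point of $V_k$ returns a vector in $V_{k+1}$, so the output lies in $V_{KT}$ and has nonnegative loss. The minimum is $-GD_0/\sqrt m$, attained at $-(D_0/\sqrt m)(1,\dots,1)$. ∎

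## D Limitations and Future Work

The analysis assumes full participation, exact subgradients and loss values, and exact real arithmetic, including the scalar root in (6). With stochastic gradients, some multiplicative cost of adaptation is unavoidable even on one machine (Carmon & Hinder, 2024).

The lower bounds concern span-restricted methods and the two leading terms. We do not know whether the additive $(\log\log\rho)^2$ rounds can be reduced. Our constants are large and unoptimized, and the server stores a state for every grid point. We report no experiments, so the practical performance of FedProxSQ remains to be tested.
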